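# Newtonized Orthogonal Matching Pursuit Beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newtonized Orthogonal Matching Pursuit (NOMP) fits sinusoids to a signal by alternating greedy detection with Newton refinement of the frequencies found so far. Its known rate, $m^{-1/2}$ after $m$ iterations, is that of a greedy method with no refinement. We prove a much faster rate when the refinement is run to completion with simple safeguards. For every signal, NOMP matches the fit of any mixture of $K$ sinusoids, up to a term that decays faster than every power of $m$. The number of iterations needed is linear in $K$ up to logarithmic factors. The bound requires neither frequency separation nor windowing, and does not depend on the number of samples. For gains in $\ell_p$, $0<p<1$, it gives the optimal rate $m^{1/2-1/p}$ up to logarithms.

## I. Introduction

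A recurring task in radar, array processing and channel estimation is to describe a vector $\mathbf y\in\mathbb C^N$, $N\ge2$, by a short mixture

$$\mathbf s=\sum_{l=1}^K g_l\,\mathbf x(\omega_l),\qquad \mathbf x(\omega)=N^{-1/2}\,[1\ \ e^{i\omega}\ \cdots\ e^{i(N-1)\omega}]^T,$$

whose frequencies are not confined to a grid. The NOMP algorithm of Mamandipoor, Ramasamy and Madhow [1] adds one sinusoid per iteration. It detects the new frequency on a DFT grid oversampled by a factor $\gamma$, refines all frequencies by Newton steps, and refits the gains by least squares. Their main result [1, Theorem 3] bounds the residual after $m$ iterations, for $\gamma>2\pi$, by

$$\|\mathbf r_m\|\le (m+1)^{-1/2}\,(1-2\pi/\gamma)^{-1}\,\|\mathbf y\|_{\mathcal A}.\tag{1}$$

Here the atomic norm $\|\mathbf y\|_{\mathcal A}$ is the infimum of $\sum|g_l|$ over all mixtures equal to $\mathbf y$. The proof takes no credit for the Newton steps, and quantifying their benefit is posed in [1] as an open problem. We address that problem here.

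### A. Contributions

**(1)** We prove that, for every $\gamma\ge2$, every $\mathbf y$ and every mixture $\mathbf s$ of $K$ sinusoids,

$$\|\mathbf r_m\|^2\le\|\mathbf y-\mathbf s\|^2+2m\,e^{-c_0(m/K)^{1/10}}R^2,\qquad R=\max\Big\{\|\mathbf y\|,\ \sum_l|g_l|\Big\},\tag{2}$$

where $c_0>0$ is an absolute constant (Theorem 2). The last term is at most $\epsilon^2R^2$ after $O(K\log^{10}(2K/\epsilon))$ iterations, whereas (1) asks for order $\epsilon^{-2}$ iterations even when $\mathbf y=\mathbf s$. The algorithm is not told $K$ or $\epsilon$, and the frequencies of $\mathbf s$ may be arbitrarily close.

**(2)** We extend (1) from $\ell_1$ gains to $\ell_p$ gains for all $0<p<1$, with rate $m^{1/2-1/p}$ up to logarithms. No approximation by $m$ sinusoids has a better exponent (Theorem 3).

**(3)** We identify what refinement contributes. If the frequency gradients are small, and few directions in the span of the estimated atoms are badly conditioned, then a poor fit forces a tall peak in the residual spectrum (Theorem 1). We prove that the algorithm maintains both conditions.

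The number of refinement steps is a free parameter in [1]. Our results concern Algorithm 1 below, which repeats the refinement cycles until nothing changes. It refits the gains after each step, requires an improvement proportional to the step length, and prevents collisions. The bound (1) remains valid for this algorithm. We do not prove (2) for a fixed number of cycles.

### B. Related work

The rate $m^{-1/2}$ for Orthogonal Matching Pursuit (OMP) is due to DeVore and Temlyakov [2], who showed that for general dictionaries it cannot be improved even on finitely sparse signals. Barron et al. [3] proved the analogue of (2) for OMP with last term $4\|\mathbf s\|_{\mathcal A}^2/m$. A recent analysis of continuous pursuit with refinement [4] also treats it as a weak greedy method. The entropy bounds of [5], [6] do not improve the exponent here when $m\le N$, because the dictionary contains an orthonormal basis.

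Faster rates are known under additional hypotheses. OMP competes with the best $K$-term approximation under the restricted isometry property [7], [8], which fails for a continuum of sinusoids. The closest result on refinement is that of Han et al. [9]. Their Sliding-OMP windows the data and recovers a noiseless, well-separated mixture in $K$ iterations. This is a stronger conclusion than (2) for a narrower class of signals. Exchange methods for the convex relaxation converge linearly under a nondegeneracy condition [10]. Mixtures without a frequency gap can also be reconstructed by randomized sampling algorithms [11], [12], which are different from pursuit.

Several of our tools are borrowed. The passage from a correlation inequality to geometric decay follows [7], [8], and the volume argument in Lemma 2 is in the spirit of [5], [6]. Cycling until convergence is used in RELAX [13]. Dividing a polynomial by one of its zeros is the device behind Gauss quadrature. Lemma 4 combines an analytic cut-off, familiar from Hardy space theory, with a Marcinkiewicz–Zygmund sampling argument.

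**Outline:** Section II specifies the algorithm and Section III analyzes its refinement stage. Section IV proves the peak inequality, from which Section V derives the rates. Section VI concludes.

**Notation:** From now on frequencies are multiplied by $N$. Thus $\mathbf x(t)$ has entries $N^{-1/2}e^{ikt/N}$, and $t$ lies on the circle $\mathbb T=\mathbb R/2\pi N\mathbb Z$, with wrap-around distance $|t-t'|$. The detection grid $\Omega$ has spacing $2\pi/\gamma\le\pi$. Integrals and function norms are taken over $\mathbb T$ unless indicated. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. NOMP Algorithm

### A. Spectra

The *spectrum* of $\mathbf v\in\mathbb C^N$ is $\hat{\mathbf v}(t)=\mathbf v^H\mathbf x(t)$. The spectra are exactly the polynomials of degree less than $N$ in $e^{it/N}$. We have $|\hat{\mathbf v}|\le\|\mathbf v\|$ and $\frac1{2\pi}\int\mathbf x\mathbf x^H=I$. Hence $\|\hat{\mathbf v}\|_2^2=2\pi\|\mathbf v\|^2$, and for every spectrum $q$,

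$$\frac1{2\pi}\int q\,\overline{\hat{\mathbf v}}=\sum_k b_k\,q(z_k)\qquad\text{if }\ \mathbf v=\sum_k b_k\mathbf x(z_k).\tag{3}$$

Bernstein's inequality gives $\|q'\|\le\|q\|$ in $L^2$ and in $L^\infty$. By the interpolation remainder formula, a spectrum with distinct zeros $\zeta_1,\dots,\zeta_k\in\mathbb T$ therefore satisfies

$$|q(t)|\le\frac{\|q\|_\infty}{k!}\prod_{j=1}^k|t-\zeta_j|.\tag{4}$$

Bernstein's inequality applied to $|q|^2-\|q\|_\infty^2/2$ bounds the second derivative of $|q|^2$ by $\|q\|_\infty^2/2$. Expanding at a maximum gives

$$\max_\Omega|q|^2\ge(1-\pi^2/16)\|q\|_\infty^2\ge\|q\|_\infty^2/3.\tag{5}$$

We shall also use the kernel

$$\kappa(t)=\frac1{2N}\cot\frac t{2N}=\frac{i}{2N}\,\frac{e^{it/N}+1}{e^{it/N}-1}.$$

It is real and odd, with $|\kappa(t)|\le1/|t|$. If a spectrum $q$ vanishes at $z$, then $q\,\kappa(\cdot-z)$ is again a spectrum, and its value at $z$ is $q'(z)$.

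### B. Detection and refinement

A *state* consists of distinct frequencies $\lambda_1,\dots,\lambda_m$, their least squares gains $a_j$, and the residual $\mathbf r=\mathbf y-\sum a_j\mathbf x(\lambda_j)$. Put $f=\hat{\mathbf r}$ and $\mu=\|f\|_\infty$. Least squares gives $f(\lambda_j)=0$ for all $j$.

The Newton step of [1] for $\lambda_j$ is $d_j/H_j$, where

$$d_j=\Re\{a_jf'(\lambda_j)\},\qquad H_j=\alpha|a_j|^2-\Re\{a_jf''(\lambda_j)\},\qquad \alpha=\|\mathbf x'\|^2\in[\tfrac18,\tfrac13].\tag{6}$$

The step is judged by the cost $G_j(t)=|(\mathbf r+a_j\mathbf x(\lambda_j))^H\mathbf x(t)|^2$.

Let $\mathbf r_m,f_m,\mu_m$ refer to the state after iteration $m$, and let $P_m=\max_\Omega|f_m|^2$.

> **Algorithm 1 (NOMP with safeguarded cyclic refinement).** Set $\mathbf r_0=\mathbf y$ and $\theta_0=0$. For $m=1,2,\dots$, until the stopping rule is met:
>
> 1. **Identify and single refinement.** As in [1], maximize $|f_{m-1}|$ over $\Omega$ and apply any number of Newton steps that increase $|f_{m-1}|$. Add the resulting frequency $\lambda_m^0$ and refit all gains.
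> 2. **Tolerances.** Set $\theta_m=\max\{P_{m-1},\theta_{m-1}/2\}$ and $\delta_m=\sqrt{\theta_m}/(m\|\mathbf y\|)$.
> 3. **Cyclic refinement.** Cycle through $j=1,\dots,m$ until a whole cycle accepts no step.
>    - Skip $j$ if $H_j\le0$ or $d_j=0$.
>    - Let $D$ be the arc length from $\lambda_j$ to the next estimate in the direction of $d_j$, with $D=2\pi N$ if $m=1$. Skip $j$ if $D<2\delta_m$.
>    - Let $\Delta=d_j/H_j$, shortened if necessary to length $D-\delta_m$.
>    - If $G_j(\lambda_j+\Delta)\ge G_j(\lambda_j)+\theta_m|\Delta|$, accept the step and refit all gains.

Any stopping rule that halts on a zero residual is allowed, including the constant false alarm rate rule of [1]. Our bounds apply to every iteration that is executed. In particular $m\le N$.

Let $W_m$ be the total length of the cyclic steps accepted in iteration $m$. An accepted step lowers the residual energy by at least the increase in $G_j$, so

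$$\|\mathbf r_{m-1}\|^2-\|\mathbf r_m\|^2\ge P_{m-1}+\theta_mW_m.\tag{7}$$

The proof of (1) needs only the decrease $P_{m-1}$ and the orthogonality of the residual, so it applies to Algorithm 1.

## III. Convergence of the Refinement

### A. Termination

**Lemma 1.** *The cyclic refinement in iteration $m$ ends after finitely many steps. At its end, $|d_j|\le C\max\{\theta_m,\mu_m^2\}$ for all $j$.*

*Proof:* We drop the subscript $m$. The gaps between estimates stay bounded below during the refinement. By compactness, the gains, the $H_j$ and the $G_j''$ stay bounded. Since $G_j'(\lambda_j)=2d_j$, an unshortened step increases $G_j$ by at most a fixed multiple of $\Delta^2$. Its length must therefore be bounded below if it is accepted. A shortened step has length at least $\delta$. Each accepted step thus removes a fixed amount of energy, which proves termination.

Consider the final state, and put $\Theta=\max\{\theta,\mu^2\}$. Suppose that $|d_j|>40\Theta$. Then $|a_j|>40\mu$, so $|a_j|\mu\le\alpha|a_j|^2/5$ and $H_j\ge4\alpha|a_j|^2/5$. Let $\Delta$ have the sign of $d_j$, with $|\Delta|\le|d_j|/H_j$. Even with $a_j$ held fixed, this step lowers the energy by

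$$2\Re\{a_jf(\lambda_j+\Delta)\}-|a_j|^2\|\mathbf x(\lambda_j+\Delta)-\mathbf x(\lambda_j)\|^2\ \ge\ 2d_j\Delta-\tfrac65\alpha|a_j|^2\Delta^2\ \ge\ \tfrac12|d_j\Delta|.$$

The step would have been accepted. Hence $j$ was skipped because the next estimate in the direction of $d_j$ is closer than $2\delta$.

Next we compare nearby gradients. The spectrum $q_j=f\,\kappa(\cdot-\lambda_j)$ vanishes at all estimates other than $\lambda_j$. By (3),

$$a_jf'(\lambda_j)=\frac1{2\pi}\int q_j\,\overline{(\hat{\mathbf y}-f)}.$$

The subtraction formula for the cotangent gives

$$|\kappa(t-\lambda_j)-\kappa(t-\lambda_k)|\le\frac{3|\lambda_j-\lambda_k|}{|t-\lambda_j||t-\lambda_k|},$$

and (4) gives $|f(t)|\le\mu\min\{1,|t-\lambda_j||t-\lambda_k|\}$ for $j\ne k$. Thus $\|q_j-q_k\|_2\le C\mu|\lambda_j-\lambda_k|$. Since $\|\mathbf y-\mathbf r\|\le\|\mathbf y\|$, we obtain

$$|d_j-d_k|\le C_1\mu\|\mathbf y\|\,|\lambda_j-\lambda_k|.$$

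If $d_j>(40+2C_1)\Theta$, then every estimate within $2m\delta$ of $\lambda_j$ has gradient above $40\Theta$. Each of these has a right neighbor closer than $2\delta$. Following right neighbors $m$ times takes us around the circle along a path shorter than $2m\delta\le2$, which is impossible. Negative $d_j$ is treated symmetrically. ∎

### B. Conditioning

The gains $a_j$ may be very large, and we shall not need to bound them. We bound instead the number $\nu(n)$ of singular values of $X=[\mathbf x(\lambda_1)\cdots\mathbf x(\lambda_m)]$ that are smaller than $e^{-n}$.

**Lemma 2.** *Let $\|\mathbf y\|\le1$, $\Gamma\ge1$ and $m\le e^\Gamma$, and suppose that $\mu_k\ge e^{-\Gamma}$ for $0\le k<m$. Then, for $n\ge1$ and $1\le\ell\le\min\{N,e^\Gamma\}$, the state after iteration $m$ satisfies*

$$\nu(n)\le\frac{W_1+\dots+W_m}{\ell}+\frac{C\ell\,\Gamma m}{n}.$$

*Proof:* By (5), $|f_{j-1}(\lambda_j^0)|\ge\mu_{j-1}/\sqrt3$. Inequality (4) then has two consequences.

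First, a new frequency is at distance at least $1/\sqrt3$ from the existing ones. Since $\delta_k\ge e^{-2\Gamma}/\sqrt3$, all gaps remain at least $e^{-2\Gamma}/2$.

Second, $f_{j-1}$ has at most $6\rho$ distinct zeros within distance $\rho$ of $\lambda_j^0$. Indeed, $k>6\rho$ zeros would give $1/\sqrt3\le(e\rho/k)^k<1/2$.

Call an estimate *tame* if its cyclic steps have total length at most $\ell$. At most $(W_1+\dots+W_m)/\ell$ estimates are not tame.

An arc of radius $\rho\ge\ell$ contains at most $25\rho$ final positions of tame estimates. To see this, let $j$ be the last of them to be detected. At its detection, the others were zeros of $f_{j-1}$ within $4\rho$ of $\lambda_j^0$. Ordering the tame estimates by distance from any point $t$ now gives

$$\sum_{k\text{ tame}}\frac{\ell}{\ell+|t-\lambda_k|}\le25\ell\,(1+\log m)\le50\ell\,\Gamma.\tag{8}$$

Fix a tame $j$ and set $p(t)=f_{j-1}(t-\lambda_j+\lambda_j^0)$. For each tame $k<j$, this spectrum has a zero $\zeta_k$ with $|\zeta_k-\lambda_k|\le2\ell$, and these zeros are distinct. Move them to the final positions:

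$$\tilde p(t)=p(t)\prod_{k<j,\ k\text{ tame}}\frac{e^{it/N}-e^{i\lambda_k/N}}{e^{it/N}-e^{i\zeta_k/N}}.$$

This is again a spectrum. At $t+i\ell$, with $t$ real, the $k$th factor has modulus at most $1+C\ell/(\ell+|t-\lambda_k|)$. By Parseval's identity and (8),

$$\|\tilde p\|_2\le e^\ell\|\tilde p(\cdot+i\ell)\|_2\le e^{C\ell\Gamma}\|p\|_2\le e^{C\ell\Gamma}.$$

At $t=\lambda_j$, the $k$th factor has modulus at least $(1+\pi\ell/|\lambda_j-\lambda_k|)^{-1}$. At most $25\ell$ factors have $|\lambda_j-\lambda_k|\le\ell$, and each is at least $e^{-C\Gamma}$ by the gap bound. The remaining factors are controlled by (8). Hence $|\tilde p(\lambda_j)|\ge e^{-C\ell\Gamma}$.

The vector with spectrum $\tilde p$ is orthogonal to the earlier tame atoms. So $\mathbf x(\lambda_j)$ is at distance at least $e^{-C\ell\Gamma}$ from their span. The product of these distances equals the product of the singular values of the tame submatrix of $X$. Each singular value is at most $\sqrt m\le e^\Gamma$, so at most $C\ell\Gamma m/n$ of them are below $e^{-n}$. Restoring the other columns cannot reduce the number of singular values that are at least $e^{-n}$. ∎

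## IV. The Benefit of Refinement

The next result concerns a single state, however it was reached.

**Theorem 1.** *There are absolute constants $C,\Gamma_0$ with the following property. Let $n$ be an integer with $n\ge\Gamma\ge\Gamma_0$, and let $\|\mathbf y\|\le1$. Consider a state with $0\le m\le e^\Gamma$ and $\mu\ge e^{-\Gamma}$, and let*

$$\Theta\ge\max\{\mu^2,|d_1|,\dots,|d_m|\}.$$

*If $\mathbf s=\sum_{l=1}^Kg_l\mathbf x(t_l)$, with $1\le K\le e^\Gamma$ and $\sum|g_l|\le1$, then*

$$\|\mathbf r\|^2-\|\mathbf y-\mathbf s\|^2\le C\,\Gamma^2\big(nK+\nu(n)\big)\,\Theta.\tag{9}$$

**Remark 1.** The condition on the $d_j$ cannot be dropped. Take $\mathbf y=\mathbf s=\mathbf x(\pi)$ and the orthonormal atoms at $2\pi j$, $|j|\le k$, with $N\gg k$. The DFT coefficients of $\mathbf y$ are of order $1/|j|$, so $\|\mathbf r\|^2$ is of order $1/k$, while $\mu^2=O(k^{-2}\log^2k)$. This unrefined fit leaves a residual with no tall peak.

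We prepare the proof of Theorem 1. Write $\nu=\nu(n)$. Since $\|\mathbf r\|^2\le N\mu^2$, we may assume that $N$ exceeds $\Gamma(nK+\nu)$ by a large absolute factor. Set

$$\mathbf u=\mathbf s-\sum_ja_j\mathbf x(\lambda_j),\qquad h=\hat{\mathbf u},\qquad M_l=\Re\{g_lf(t_l)\}.$$

Then $\sum|M_l|\le\mu\le1$. From $\mathbf y-\mathbf s=\mathbf r-\mathbf u$ and $f(\lambda_j)=0$ we get

$$\|\mathbf r\|^2-\|\mathbf y-\mathbf s\|^2=2\sum_lM_l-\|\mathbf u\|^2.\tag{10}$$

We estimate $\sum M_l$ through the function

$$F(z)=\sum_lM_l\,\kappa(t_l-z).$$

We first bound $F$ at many points, and then recover $\sum M_l$ from these samples.

### A. Points where $F$ is small

Partition $\mathbb T$ into half-open arcs, called *blocks*, of a common length $L\in[C_0n,2C_0n]$. The absolute constant $C_0$ is fixed in the Appendix.

**Lemma 3.** *Apart from at most $K+4(K+\nu)/n$ exceptional blocks, each block $B$ contains a point $z_B\notin\{t_l\}$ such that*

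$$|F(z_B)|\le\Theta+\beta_B,\qquad\text{where}\quad L\sum_B\beta_B^2\le C\mu^2\|\mathbf u\|^2.$$

*Proof:* Declare exceptional every block that contains some $t_l$. Define

$$T(z)=\frac1{2\pi}\,\mathrm{p.v.}\!\int f(t)\overline{h(t)}\,\kappa(t-z)\,dt,\qquad \eta(z)^2=\int\frac{|h(t)|^2+|h'(t)|^2+|h''(t)|^2}{1+|t-z|^2}\,dt,$$

and let $\Phi=\mathcal M(|T|+\mu|h|)+\mu\eta$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. The conjugate function operator and $\mathcal M$ are bounded on $L^2$ [14], with constants independent of the period. Hence $\|\Phi\|_2\le C\mu\|\mathbf u\|$.

Call $t\in B$ *covered* if some $z\in B$ satisfies $|F(z)|\le\Theta+C\Phi(t)$. It suffices to find, in each nonexceptional block, a set of covered points of measure at least $cL$. That set contains a point $t$ with $\Phi(t)^2\le(cL)^{-1}\int_B\Phi^2$, and we take the corresponding $z$ as $z_B$.

*Blocks with more than $n$ estimates.* For $\lambda_j\in B$, apply (3) to $f\,\kappa(\cdot-\lambda_j)$ and $\mathbf u$. Taking real parts gives

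$$F(\lambda_j)=d_j+\Re\,T(\lambda_j).\tag{11}$$

This identity is where refinement enters the argument.

Let $\rho=\rho_j$ be the least positive integer such that at most $12\rho$ estimates lie within distance $\rho$ of $\lambda_j$. We claim that

$$|f(t)|\le\mu\,|t-\lambda_j|/\rho\qquad\text{for all }t.\tag{12}$$

This is immediate if $\rho=1$ or $|t-\lambda_j|\ge\rho$. Otherwise, by minimality, $k>12(\rho-1)\ge6\rho$ estimates lie within $\rho$ of $\lambda_j$, and hence within $2\rho$ of $t$. By (4), $|f(t)|\le\mu|t-\lambda_j|(2\rho)^{k-1}/k!$. This implies (12), because $(2\rho)^k/k!\le(2e\rho/k)^k\le1$.

Let $\phi_\rho(t)=\rho/(\pi(t^2+\rho^2))$ be the Poisson kernel, and extend $f,h,T$ periodically to $\mathbb R$. Subtracting the conjugate Poisson kernel from the Hilbert kernel gives

$$T(\lambda_j)-(\phi_\rho*T)(\lambda_j)=\frac1{2\pi}\int_{\mathbb R}(f\bar h)(\lambda_j+v)\,\frac{\rho^2}{v(v^2+\rho^2)}\,dv.$$

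By (12), it follows that

$$|T(\lambda_j)|\le\big(\phi_\rho*(|T|+\mu|h|)\big)(\lambda_j)\le C\Phi(t)\qquad\text{whenever }|t-\lambda_j|\le\rho.$$

By (11), the interval $I_j=\{t\in B:|t-\lambda_j|\le\rho_j\}$ is covered.

If some $\rho_j\ge L$, then all of $B$ is covered. Otherwise $|I_j|\ge\rho_j$ for every $j$. Choose a subfamily with the same union in which each point lies in at most two intervals. It contains all the estimates in $B$, so its radii satisfy $12\sum\rho_j>n$. The union therefore has measure at least $n/24$.

*Blocks with at most $n$ estimates.* Let $\Pi$ project onto the orthogonal complement of all the $\mathbf x(\lambda_j)$ and $\mathbf x(t_l)$. Call $z$ *free* if $\|\Pi\mathbf x(z)\|^2\ge1/(4C_0)$.

For free $z$, let $p$ be the spectrum of $\Pi\mathbf x(z)/\|\Pi\mathbf x(z)\|^2$. It equals $1$ at $z$, vanishes at every $\lambda_j$ and $t_l$, and satisfies $\|p\|_2+\|p\|_\infty\le C$. Applying (3) to $(f-f(z)p)\,\kappa(\cdot-z)$ and $\mathbf u$ gives

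$$F(z)=\Re\Big\{T(z)-\frac{f(z)}{2\pi}\,\mathrm{p.v.}\!\int p(t)\overline{h(t)}\,\kappa(t-z)\,dt\Big\}.$$

The integral over $|t-z|\ge1$ is at most $C\eta(z)$ in modulus, by the Cauchy–Schwarz inequality. Since $\kappa$ is odd, the rest is at most $2\sup_{|t-z|\le1}|(p\bar h)'(t)|\le C\eta(z)$. Thus every free point is covered.

It remains to find free points. The Appendix constructs a subspace of dimension $2n$ whose unit vectors satisfy

$$\sup_{t\notin B}|\hat{\mathbf v}(t)|\le e^{-2n},\qquad\int_{\mathbb T\setminus B}|\hat{\mathbf v}|^2\le Ce^{-4n}.\tag{13}$$

In this subspace, choose orthonormal $\mathbf v_1,\dots,\mathbf v_n$ whose spectra vanish at the estimates in $B$. Then $\|X^H\mathbf v_k\|\le\sqrt m\,e^{-2n}$.

Let $\Pi_1$ project onto the left singular vectors of $X$ with singular value at least $e^{-n}$, and put $Q_B=\frac1{2\pi}\int_B\mathbf x\mathbf x^H$. For large $\Gamma_0$,

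$$\|\Pi_1\mathbf v_k\|\le\sqrt m\,e^{-n}\le0.1,\qquad\|Q_B^{1/2}\mathbf v_k\|\ge0.9.$$

Consequently,

$$\operatorname{tr}\big(Q_B(I-\Pi_1)\big)\ge\sum_{k=1}^n\|Q_B^{1/2}(I-\Pi_1)\mathbf v_k\|^2\ge n/2.$$

Now $\Pi_2=I-\Pi_1-\Pi$ is an orthogonal projection of rank at most $K+\nu$, and $\sum_BQ_B=I$. So at most $4(K+\nu)/n$ blocks have $\operatorname{tr}(Q_B\Pi_2)>n/4$. Declare these exceptional too. For the remaining blocks with at most $n$ estimates,

$$\int_B\|\Pi\mathbf x(z)\|^2dz=2\pi\operatorname{tr}(Q_B\Pi)\ge\pi n/2.$$

The integrand is at most $1$, and points that are not free contribute at most $n/2$. Hence the free points in $B$ have measure at least $n$. ∎

### B. Recovering the sum from the samples

**Lemma 4.** *For some $S\le C\Gamma(nK+\nu)$,*

$$\Big|\sum_lM_l\Big|\le C\sqrt S\,\mu\|\mathbf u\|+CS\,\Gamma\,\Theta.$$

*Proof:* In each exceptional block choose any point $z_B\notin\{t_l\}$. Let $\Xi$ be the list of these points together with $t_1,\dots,t_K$. Set $Y=24L\Gamma$ and $S=|\Xi|\,Y$. Then $S\le C\Gamma(nK+\nu)$, and our assumption on $N$ gives $Y\le S\le N$. Define

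$$b(z)=\frac{\sin(z/2N)}{\sin((z+iY)/2N)},\qquad O(z)=\prod_{\xi\in\Xi}b(z-\xi).$$

Recall that $|\sin(v+i\sigma)|^2=\sin^2v+\sinh^2\sigma$. It follows that $O$ is periodic, analytic and bounded by $1$ for $\Im z\ge-Y/2$. In the strip $|\Im z|\le Y/2$ we also have

$$|1-b(z)|\le\frac{CY}{Y+|\Re z|},\qquad|b(z)\kappa(z)|\le C,\qquad|\kappa(z)|\le\frac C{|\Re z|}.\tag{14}$$

On each horizontal line of the strip, the mean of $O$ equals its limit at $+i\infty$, namely $O_\infty=e^{-S/2N}\ge1/2$. Since $|1-O|^2\le2\Re(1-O)$, we get $\int|1-O|^2\le2\pi S$ on each such line.

Let $w(z)=(O(z)-\overline{O(\bar z)})/2i$, which equals $\Im O$ on the real axis. Its $L^2$ norm on each line of the strip is at most $\sqrt{2\pi S}$. Cauchy's formula gives $\|w'\|_2\le C\sqrt S/Y$. Therefore

$$L\sum_B|w(z_B)|^2\le2\|w\|_2^2+2L^2\|w'\|_2^2\le CS.\tag{15}$$

The function $A=wF$ is analytic in the strip, because $w(t_l)=0$. Its $L^1$ norm on each line is at most $A_*=C\sqrt S$. To check this for the term $w(z)\kappa(t_l-z)$, use the second bound in (14) where $|\Re z-t_l|\le1$, and the third bound with Cauchy–Schwarz elsewhere. Then use $\sum|M_l|\le1$.

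The function $O(z)\kappa(t_l-z)$ is periodic, bounded and analytic in the upper half-plane, with limit $iO_\infty/2N$. Its integral over $\mathbb T$ is thus $i\pi O_\infty$. Taking imaginary parts gives

$$\int A=\pi O_\infty\sum_lM_l,\qquad\text{so}\qquad\Big|\sum_lM_l\Big|\le\|A\|_1.$$

If $\|A\|_1\le e^{-2\Gamma}A_*$, we are done, since $e^{-2\Gamma}\le\Theta$. Assume the contrary. By Hardy's convexity theorem, $\log\|A(\cdot+i\sigma)\|_1$ is convex in $\sigma$. Hence $\|A(\cdot+i\sigma)\|_1\le e\|A\|_1$ for $|\sigma|\le Y/4\Gamma$. Cauchy's formula then gives

$$\|A'\|_1\le\frac{4e\Gamma}Y\|A\|_1\le\frac1{2L}\|A\|_1.$$

Summing the inequality $\int_B|A|\le L|A(z_B)|+L\int_B|A'|$ over the blocks yields

$$\|A\|_1\le2L\sum_B|w(z_B)|\,|F(z_B)|.\tag{16}$$

Exceptional blocks contribute nothing, because $w(z_B)=0$ there. Call one of the other blocks *near* if it is within distance $Le^{4\Gamma}$ of some $t_l$, and *far* otherwise.

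Since $|F(z)|^2\le\sum_l|M_l|\,|z-t_l|^{-2}$, we have

$$L\sum_{\text{far}}|F(z_B)|^2\le Ce^{-4\Gamma}\le C\Theta^2.$$

By (15), the far blocks contribute at most $C\sqrt S\,\Theta$ to (16).

There are at most $5e^{5\Gamma}$ near blocks. On the real axis, $|w|\le|1-O|\le\sum_\xi|1-b(\cdot-\xi)|$. So (14) and a harmonic sum give

$$L\sum_{\text{near}}|w(z_B)|\le CS\,\Gamma.$$

By Lemma 3 and (15), the near blocks contribute at most $CS\Gamma\Theta+C\sqrt S\,\mu\|\mathbf u\|$. ∎

*Proof of Theorem 1:* Insert Lemma 4 into (10) and maximize over $\|\mathbf u\|$. The result is at most $CS\mu^2+CS\Gamma\Theta$, which gives (9). ∎

## V. Rate of Convergence

### A. Comparison with an arbitrary mixture

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all $N\ge2$, $\gamma\ge2$ and $\mathbf y\in\mathbb C^N$. For every mixture $\mathbf s=\sum_{l=1}^Kg_l\mathbf x(t_l)$ with $K\ge1$, the residual after iteration $m\ge1$ of Algorithm 1 satisfies*

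$$\|\mathbf r_m\|^2\le\|\mathbf y-\mathbf s\|^2+2m\,e^{-c_0(m/K)^{1/10}}\max\Big\{\|\mathbf y\|,\sum_l|g_l|\Big\}^2.$$

*Proof:* The iterations commute with scaling, so we may assume that the maximum equals $1$. Put

$$\Gamma=c_0(m/K)^{1/10},\qquad E_k=\|\mathbf r_k\|^2-\|\mathbf y-\mathbf s\|^2.$$

The sequence $E_k$ is nonincreasing and $E_0\le1$, so there is nothing to prove unless $2m<e^\Gamma$. In that case $m/K>(\log2/c_0)^{10}$. For small $c_0$, this gives $K\le m\le e^\Gamma$ and $\Gamma\ge\Gamma_0$.

Suppose, for a contradiction, that $E_m>2e^{-\Gamma}$. Identity (10) gives $E_k\le2\mu_k$, so $\mu_k\ge e^{-\Gamma}$ for all $k\le m$. Set $Q=m/4\Gamma$, which is at least $1$ for small $c_0$. We prove by induction that

$$E_k\le Q\,\theta_{k+1}\qquad(0\le k<m).\tag{17}$$

Assume (17) for all smaller indices. By (7),

$$\sum_{j=1}^kW_j\le\sum_{j=1}^k\frac{E_{j-1}-E_j}{\theta_j}\le Q\sum_{j=1}^k\Big(1-\frac{E_j}{E_{j-1}}\Big)\le Q\log\frac{E_0}{E_k}\le m.$$

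Let $\Lambda\ge1$ be a constant to be chosen, and take $\ell=\Lambda\Gamma^3$ and $n=\lceil\Lambda^2\Gamma^7\rceil$. If $c_0$ is small in terms of $\Lambda$, then $\ell\le m\le\min\{N,e^\Gamma\}$. By Lemma 2, the state after iteration $k$ has

$$\nu(n)\le\frac{Cm}{\Lambda\Gamma^3}.$$

We have $\mu_k^2\le3\theta_{k+1}$ and $\theta_k\le2\theta_{k+1}$. By Lemma 1, Theorem 1 therefore applies to this state with $\Theta=C\theta_{k+1}$. For $k=0$ there are no estimates, and neither lemma is needed. Since $K\Gamma^{10}=c_0^{10}m$, we obtain

$$E_k\le C\Big(\Lambda^2K\Gamma^9+\frac m{\Lambda\Gamma}\Big)\theta_{k+1}=C\Big(\Lambda^2c_0^{10}+\frac1\Lambda\Big)\frac m\Gamma\,\theta_{k+1}.$$

Here $C$ depends on neither $\Lambda$ nor $c_0$. Choosing first $\Lambda$ large and then $c_0$ small proves (17).

Now let $V_k=E_k+\theta_k/2$. By (17), $V_k\le2Q\theta_{k+1}$. Using (7) and $P_k\ge\theta_{k+1}-\theta_k/2$, we get

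$$V_{k+1}\le E_k-P_k+\frac{\theta_{k+1}}2\le V_k-\frac{\theta_{k+1}}2\le\Big(1-\frac\Gamma m\Big)V_k.$$

Hence $E_m\le V_m\le e^{-\Gamma}$, a contradiction. ∎

### B. Compressible signals

For $0<p\le1$, let $\|\mathbf y\|_{\mathcal A,p}$ be the infimum of $(\sum|g_l|^p)^{1/p}$ over all mixtures equal to $\mathbf y$. The case $p=1$ is the atomic norm in (1).

**Theorem 3.** *Let $0<p<1$. For $m\ge2$, Algorithm 1 satisfies*

$$\|\mathbf r_m\|\le C_p\Big(\frac{\log^{10}m}{m}\Big)^{1/p-1/2}\|\mathbf y\|_{\mathcal A,p},$$

*where $C_p$ depends only on $p$. Conversely, if $N\ge4m$, there is a $\mathbf y$ with $\|\mathbf y\|_{\mathcal A,p}\le1$ whose distance from every mixture of $m$ sinusoids is at least $3^{-1/2}2^{-1/p}m^{1/2-1/p}$.*

*Proof:* Take a representation of $\mathbf y$, scaled so that $\sum|g_l|^p=1$. Then $\|\mathbf y\|\le\sum|g_l|\le1$. Keep its $k$ largest terms. The remaining gains have absolute sum $\sigma\le k^{1-1/p}$.

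We approximate the remainder by Maurey's sampling argument [15]. Draw $k$ of its terms independently with probabilities $|g_l|/\sigma$, and rescale each to have gain of modulus $\sigma/k$. Their sum is an unbiased estimate of the remainder, with mean squared error at most $\sigma^2/k$. So there is a mixture $\mathbf s$ of at most $2k$ sinusoids, with absolute gain sum at most $1$, such that $\|\mathbf y-\mathbf s\|^2\le k^{1-2/p}$.

Choose $k=\lfloor c_pm/\log^{10}m\rfloor$, with $c_p$ so small that the last term in Theorem 2, for $K=2k$, is at most $2m^{1-2/p}$. This proves the upper bound when $k\ge1$. When $k=0$, it follows from $\|\mathbf r_m\|\le1$.

For the converse, let $n=\lfloor N/2\rfloor$, $g=(2m)^{-1/p}$ and

$$\mathbf y=g\sum_{l=1}^{2m}\mathbf x(2\pi Nl/n).$$

Let $\mathcal H(\mathbf v)=(v_{j+k})_{0\le j,k<n}$ be the Hankel matrix of $\mathbf v$. Then $\mathcal H(\mathbf y)$ has $2m$ singular values equal to $gn/\sqrt N$. If $\mathbf v$ is a mixture of $m$ sinusoids, then $\mathcal H(\mathbf v)$ has rank at most $m$. The Eckart–Young theorem gives

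$$n\|\mathbf y-\mathbf v\|^2\ge\|\mathcal H(\mathbf y)-\mathcal H(\mathbf v)\|_F^2\ge mg^2n^2/N,$$

and $n/N\ge1/3$ completes the proof. ∎

## VI. Conclusions

With safeguarded refinement, NOMP competes with every mixture of $K$ sinusoids using only a polylogarithmic factor more atoms. It also attains the optimal exponent on every $\ell_p$ class with $p<1$. Two effects combine to give this. Small frequency gradients force the remaining error into a detectable peak, while the acceptance margin limits how far the estimates travel, and hence how badly conditioned they become.

The constants and the power $10$ have not been optimized, and the bounds are not meant as numerical predictions at moderate $N$. Like (1), they count detected sinusoids and concern the residual rather than the individual frequencies. We have shown that each refinement stage terminates, but have not bounded its cost. Such a bound, and the rate with a fixed number of cycles, remain open.

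## Appendix: Vectors Concentrated on a Block

We construct the subspace used in (13). By translation, assume that $B$ is centered at $0$. Our assumption on $N$ gives $N\ge8n$. Put

$$J=\lfloor N/8n\rfloor,\qquad\mathcal D(t)=\frac1J\sum_{k=0}^{J-1}e^{ikt/N}.$$

Then $|\mathcal D(t)|\le16\pi n/|t|$ everywhere, and $|\mathcal D(t)|\ge\cos(1/8)\ge1/2$ for $|t|\le2n$. The functions

$$\hat{\mathbf v}(t)=\mathcal D(t)^{4n}\,\psi(e^{it/N}),\qquad\deg\psi<2n,$$

have degree less than $N$. They therefore form a space of spectra of dimension $2n$.

If $\|\mathbf v\|=1$, then $|\psi(e^{ik/N})|\le2^{4n}$ for $k=1,\dots,2n$. Apply Lagrange interpolation at these points, using $2|t|/\pi N\le|e^{it/N}-1|\le|t|/N$. For $|t|\ge2n$, this gives

$$|\psi(e^{it/N})|\le2^{4n}\,\frac{(2\pi|t|)^{2n-1}}{(2n-1)!}\le\Big(\frac{C|t|}n\Big)^{2n}.$$

Hence $|\hat{\mathbf v}(t)|\le(C_2n/|t|)^{2n}$ for $|t|\ge2n$, with an absolute constant $C_2\ge1$. Take $C_0=2eC_2$. Outside $B$ we have $|t|\ge eC_2n$, which gives the first bound in (13). Integrating the square of the same estimate gives the second.
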